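# Detection Boundaries for Nonparametric Changes in High-Dimensional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in a high-dimensional sequence may affect any number of margins and any feature of them. We determine how large it must be before it can be found. The margins are arbitrary continuous distributions, the dimension $p$ is polynomial in the sample size $n$, and each of $s$ changed coordinates is measured by the weighted Jensen gap $\Delta$ underlying Zhang's likelihood-ratio rank statistic. For sparse changes the minimax threshold is $n\Delta=\rho\log n$. We identify the constant $\rho$ through a family of Hardy inequalities for Rényi information and an Ornstein–Uhlenbeck determinant. For dense changes the threshold has order $(\sqrt p/s)^{1/3}$, which is polynomially larger than Gaussian theory suggests. Rank procedures attain both thresholds without knowing the sparsity or the location, and the same thresholds govern consistent localization. At the sparsest end, the maximum scan of Zhao and Feng is exactly minimax.

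## 1 Introduction

Ranks and empirical distributions have been used to detect unspecified distributional changes since Pettitt (1979), Carlstein (1988) and Dümbgen (1991). For a scalar sequence, Madrid Padilla et al. (2021) obtained nearly matching upper and lower bounds in the Kolmogorov–Smirnov distance. Procedures for a growing dimension include the homogeneity metrics of Chakraborty and Zhang (2021) and the angular kernels of Ray Choudhury and Xie (2026).

Our starting point is Zhao and Feng (2026), who apply the two-sample statistic of Zhang (2006) to every coordinate. They aggregate it by a sum (SUM) and by a maximum (MAX), and derive both null limits. An entropy version of Hardy's inequality plays a central part in their analysis of MAX. Their power results are sufficient conditions on the marginal Jensen gaps $\Delta_j$. The weakest of them require $n\max_j\Delta_j\gg(\log n)^2$ for MAX, and $n\sum_j\Delta_j\gg\sqrt p(\log n)^{3/2}+s(\log n)^2$ for SUM. They give no lower bound, and they list the support-dependent term among the open questions.

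Sharp answers are available in parametric models. Ingster (1997) and Donoho and Jin (2004) found the boundary for sparse normal means, and Cai and Wu (2014) treated general sparse mixtures with a given null. Gaussian change-point problems were studied by Chan and Walther (2015), Enikeeva and Harchaoui (2019), Liu, Gao and Samworth (2021), and Xiang and Gao (2024). Hu et al. (2021) obtained exact constants for Poisson streams. Their constants involve a power mean, a form of the information radius of Sibson (1969), which also appears below. Stoepker, Castro and Arias-Castro (2023) analyze a rank-based higher criticism and compare it with parametric boundaries.

The closest nonparametric results concern sparse additive signals in Gaussian white noise. Under smoothness constraints, Gayraud and Ingster (2012) obtain sharp constants when the effective dimension of a component is much larger than $\log p$, and Kotekal and Gao (2023) obtain rates in general. For one pair of unknown distributions, Diakonikolas, Kane and Nikishkin (2015) showed that certain local differences become visible only through triples of observations. Our dense lower bound uses their three-piece perturbation and their Ramsey reduction to rank tests.

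The present problem has no smoothness constraint, and it differs from these models in two further ways. First, the Jensen gap has about $\log n$ effective directions, so the cost of searching over the shape of a change is comparable with $\log p$ and enters the leading constant. Second, a change may be concentrated in extreme quantiles, where no Gaussian approximation holds.

The paper makes three contributions.

(i) For $s=p^{1-\beta+o(1)}$ with $1/2<\beta\le1$, we find the exact minimax constant over all continuous margins and construct one rank test that attains it. When $\beta=1$, the constant equals the power threshold of MAX. The entropy Hardy constant is therefore a limit on every test, as well as a feature of one null distribution.

(ii) For $s\ge\sqrt p(\log n)^{3/4}$, we show that the smallest detectable value of $n\sum_j\Delta_j$ has order $s^{2/3}p^{1/6}$. A support-dependent term is thus unavoidable. When every margin changes, the threshold is $p^{5/6}$, whereas a Gaussian approximation predicts $\sqrt{p\log n}$.

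(iii) In both regimes the change can be located above the detection threshold and cannot be located below it.

Section 2 gives the model, the boundaries and the tests. Section 3 treats estimation, and Section 4 concludes. All proofs are in Appendices A–E.

**Notation.** Put $N=\log n$. For $0<t<1$, let $v=t(1-t)$ and
$$h_t(x)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t}.$$
Then $2(x-t)^2\le h_t(x)\le(x-t)^2/v$. The running average of $f$ is $\mathcal Hf(x)=x^{-1}\int_0^xf$. Bold capitals denote matrices. The constants $c,C>0$ may change between lines and may depend on fixed parameters. All constants and $o(\cdot)$ terms are uniform over the margins.

## 2 High-dimensional model and detection boundaries

### 2.1 Model and marginal discrepancy

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent rows with continuous margins. Under the null they have a common law. Under the alternative, the first $\tau$ rows share one law, with margins $F_j$, and the remaining rows share another, with margins $G_j$. We assume $\tau/n\in[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2)$.

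With $\varphi(u)=u\log u+(1-u)\log(1-u)$ and $H=tF+(1-t)G$, the weighted Jensen gap of Zhao and Feng (2026) is
$$\mathcal D_t(F,G)=\int\frac{t\varphi(F)+(1-t)\varphi(G)-\varphi(H)}{H(1-H)}\,dH .$$
It vanishes only when $F=G$, and it is unchanged by a common strictly increasing transformation. Write $\Delta_j=\mathcal D_{\tau/n}(F_j,G_j)$.

**Assumption 2.1 (Cross-sectional dependence).** For some $\kappa\in[1,p]$,
$$\operatorname{Var}\sum_jZ_j\le\kappa\sum_j\operatorname{Var}Z_j$$
whenever each $Z_j$ is a square-integrable function of column $j$.

Independent columns have $\kappa=1$. Under a common Gaussian copula, the maximal correlation inequality allows $\kappa$ to be the largest absolute row sum of the correlation matrix. By conditioning on the data, the assumption extends to statistics that use independent randomization in each column.

Let $\mathcal P_0$ be the class of null laws satisfying Assumption 2.1. Let $\mathcal P_1(\tau,s,g)$ be the class of alternatives satisfying it in which at least $s$ coordinates have $n\Delta_j\ge g$ and all others have $F_j=G_j$. The risk of a test $\phi$ is
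$$\mathfrak R(\phi;g)=\sup_{\mathcal P_0}\mathbb E\phi+\sup_{\mathcal P_1(\tau,s,g)}\mathbb E(1-\phi).$$
Infima of the risk range over all tests, including those that know $\tau$ and $s$.

### 2.2 The sparse boundary

For $0<\sigma\le1/2$, put $\alpha=1/(1-\sigma)$ and define
$$\nu_{t,\sigma}(x)=\Big\{t\Big(\frac xt\Big)^{\alpha}+(1-t)\Big(\frac{1-x}{1-t}\Big)^{\alpha}\Big\}^{1/\alpha},\qquad h_{t,\sigma}(x)=\frac{\nu_{t,\sigma}(x)-1}{\sigma}.$$
Set $h_{t,0}=h_t$. The *Rényi–Hardy constant* is
$$b_\sigma(t)=\inf_f\frac{\int_0^\infty h_{t,\sigma}(f)}{\int_0^\infty h_t(\mathcal Hf)}. \tag{1}$$
Here $f:[0,\infty)\to[0,1]$ is measurable, equals $t$ outside a bounded set, and is not almost everywhere equal to $t$. By truncation, $b_0(t)$ is the constant $b(t)$ of Zhao and Feng (2026). Lemma A.1 shows that $0<b_\sigma(t)\le\alpha/4$.

Next put $\lambda(z)=(1-\sqrt{1-4z})/2$ for $z\le1/4$, and
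$$\Lambda_\sigma(z)=\lambda\{(1-\sigma)z\}+\frac{1-\sigma}{\sigma}\lambda(-\sigma z),\qquad\Lambda_0(z)=\lambda(z)-z .$$
Let $a(\sigma)=\gamma\{1-(1-\beta)/\sigma\}$, with $a\equiv\gamma$ when $\beta=1$. Define
$$\rho(\beta,\gamma,t)=\max_{1-\beta\le\sigma\le1/2}\ \inf_{0<z\le b_\sigma(t)}\frac{a(\sigma)+\Lambda_\sigma(z)}{z}. \tag{2}$$

**Theorem 2.2 (Exact sparse boundary).** Suppose that
$$\frac{\log p}{N}\to\gamma\in(0,\infty),\qquad\frac{\log s}{\log p}\to1-\beta\in[0,\tfrac12),\qquad\frac\tau n\to t_0,\qquad\kappa=N^{O(1)}.$$

(i) If $r>\rho(\beta,\gamma,t_0)$, then $\mathfrak R(\phi_{\rm HC};rN)\to0$ for the rank test of Section 2.3. This test depends only on $n$, $p$ and $\eta$.

(ii) If $0<r<\rho(\beta,\gamma,t_0)$, then $\inf_\phi\mathfrak R(\phi;rN)\to1$. This holds even if the columns are independent and the null margins are known.

The least favorable change has two parts. One is a weak random perturbation spread over all logarithmic quantile scales, and it produces $\Lambda_\sigma$. The other is a strong perturbation of the $O(\log n)$ most extreme observations. It is needed only when the constraint $z\le b_\sigma(t)$ is active.

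The two ends of the dimension range show these parts separately. Since $\Lambda_\sigma(z)\sim(1-\sigma)z^2$ at zero, $\rho\sim2\sqrt{\gamma\rho_{\rm IDJ}(\beta)}$ as $\gamma\downarrow0$, where $\rho_{\rm IDJ}$ is the Ingster–Donoho–Jin curve. As $\gamma\to\infty$, the ratio $\rho/\gamma$ tends to $\max_\sigma\{1-(1-\beta)/\sigma\}/b_\sigma(t)$.

### 2.3 An adaptive rank procedure

Let $M=(1-N^{-1/2})n$, $w(x)=x(M-x)/M$ and $d=\lceil N^3\rceil$. For an integer $m\in[N^{24},N^{25}]$, choose $m=x_0<\dots<x_d=M-m$ with equally spaced values of $\log\{x_i/(M-x_i)\}$. The intervals $I_i=(x_{i-1},x_i]$ satisfy
$$|I_i|\asymp N^{-2}w(x_i)\ge cN^{22}. \tag{3}$$
For $\vartheta\in\mathbb R^d$, put
$$\psi_\vartheta=\sum_i\vartheta_i\sqrt{v/|I_i|}\,\mathbf 1_{I_i},\qquad A_\vartheta(x)=\int_0^x\psi_\vartheta-\frac xM\int_0^M\psi_\vartheta .$$
Define a positive definite matrix $\mathbf K$ by $\vartheta^\top\mathbf K\vartheta=v^{-1}\int_0^MA_\vartheta^2/w^2$. For $0\le\sigma\le1/2$ and $0<(1-\sigma)z<1/4$, set
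$$\mathbf W=z\mathbf K(\mathbf I+\sigma z\mathbf K)^{-1},\qquad Q_{\mathbf W}(y)=\tfrac12y^\top\mathbf Wy+\tfrac12\log\det(\mathbf I-\mathbf W). \tag{4}$$
Lemma A.2 gives $0\prec\mathbf W\prec\mathbf I$.

Fix a column and a value $t\in N^{-1}\mathbb Z\cap[\eta/2,1-\eta/2]$. Draw independent Poisson variables $L_1,L_0$ with means $tM,(1-t)M$. If $L=L_1+L_0>n$, put $T(t)=-\infty$. Otherwise give label 1 to the first $L_1$ observations and label 0 to the last $L_0$. Let $B_1,\dots,B_L$ be these labels in increasing order of the observed values, and let $S_\ell=\sum_{i\le\ell}(B_i-t)$. Put $T(t)=+\infty$ on the event
$$\mathcal R=\big\{|S_{\ell'}-S_\ell|>N^{3/5}\sqrt{\ell'-\ell}\ \text{ for some }0\le\ell<\ell'\le L\big\}.$$

Outside $\mathcal R$, the extreme and middle ranks are scored separately. Let $\Gamma_-(\ell)$ be the maximum of $\sum_I|I|h_t(\bar B_I)$ over partitions of the lowest $\ell$ ranks into at most $N^{2/3}$ intervals, where $\bar B_I$ is the average label on $I$. Define $\Gamma_+(\ell)$ in the same way from the highest $\ell$ ranks.

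For $1\le\ell_\pm\le2m$, put $\ell_0=\ell_-$, $\ell_d=L-\ell_+$, and $\ell_i=\lfloor Lx_i/M\rfloor$ for $0<i<d$. Call this choice admissible if every $\ell_i-\ell_{i-1}$ is at least $N^{20}$. In that case let
$$Y_i=\frac{S_{\ell_i}-S_{\ell_{i-1}}}{\sqrt{v(\ell_i-\ell_{i-1})}},\qquad1\le i\le d.$$
Define
$$T(t)=\max\big\{\Gamma_-(\ell_-)+\Gamma_+(\ell_+)+Q_{\mathbf W}(Y)\big\}.$$
The maximum runs over $m$, admissible $\ell_\pm$, and the pairs $(\sigma,z)\in N^{-5}\mathbb Z^2$ allowed in (4). An empty maximum is $-\infty$.

Let $T_j=\max_tT(t)$ for column $j$, using independent Poisson variables in different columns. The null tail $\pi(y)=\mathbb P_0(T_j\ge y)$ is distribution-free, and it is positive for large $n$. With $\mathcal Y=\{1,\dots,\lceil2\log p\rceil\}$, the higher-criticism statistic and its test are
$$\mathrm{HC}=\max_{y\in\mathcal Y}\frac{\#\{j:T_j\ge y\}-p\pi(y)}{\sqrt{p\pi(y)}},\qquad\phi_{\rm HC}=\mathbf 1\{\mathrm{HC}\ge e^{\sqrt N}\}. \tag{5}$$

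### 2.4 Optimality of the maximum scan

When $\beta=1$, the maximum in (2) is attained at $\sigma=0$, so
$$\rho(1,\gamma,t)=\min_{0<z\le b_0(t)}\frac{\gamma+\lambda(z)}{z}-1. \tag{6}$$
If the constraint is inactive, this equals $2\gamma+2\sqrt{\gamma(1+\gamma)}$.

**Theorem 2.3 (MAX attains the boundary).** Let $\log p/N\to\gamma\in(0,\infty)$ and $r>\max_{\eta\le t\le1-\eta}\rho(1,\gamma,t)$. At any fixed level, the power of the analytic MAX test of Zhao and Feng (2026) tends to one. The convergence is uniform over $\tau$, over the copulas, and over all margins with $n\max_j\Delta_j\ge rN$.

Zhao and Feng prove that this test has the correct asymptotic size under their Gaussian copula assumption. By Theorem 2.2(ii), no test can lower the constant when $s=p^{o(1)}$.

### 2.5 The dense boundary

Let $D,D'$ be disjoint sets of $k$ rows each. For column $j$, draw two independent Poisson variables of mean $k/2$ and take that many observations from $D$ and $D'$. If their total $L$ exceeds $k$, put $U_j(D,D')=0$. Otherwise let $\varepsilon_1,\dots,\varepsilon_L\in\{\pm1\}$ record sample membership in rank order, and put
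$$U^{(1)}=\sum_{\ell=2}^L\frac{\varepsilon_\ell(\varepsilon_1+\dots+\varepsilon_{\ell-1})}{\ell-1},\qquad U^{(2)}=\varepsilon_1\varepsilon_2\mathbf 1\{L\ge2\}.$$
Let $U_j(D,D')$ be $U^{(1)}+\sqrt N\,U^{(2)}$ plus the same quantity computed with the rank order reversed. The test $\phi_U$ takes $D$ and $D'$ to be the first and last $\lfloor\eta n\rfloor$ rows. It rejects when $\sum_jU_j(D,D')\ge C_U\sqrt{pN}$.

**Theorem 2.4 (Dense boundary).** Suppose $\log p=O(N)$ and $\kappa=O(1)$. For every $\epsilon>0$ there are constants $C_U,C,c>0$ such that the following statements hold for large $n$.

(i) The test $\phi_U$ has size at most $\epsilon$. It has power at least $1-\epsilon$ against every alternative that satisfies Assumption 2.1, has exactly $s$ changed margins, and obeys
$$n\sum_j\Delta_j\ge C\big(\sqrt{pN}+s^{2/3}p^{1/6}\big).$$

(ii) If $\sqrt p\le s\le p$ and $g_*=(\sqrt p/s)^{1/3}$, then $\inf_\phi\mathfrak R(\phi;cg_*)\ge1-\epsilon$.

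For $s\ge\sqrt p\,N^{3/4}$, the second term in (i) dominates, and the minimax threshold for $n\Delta_j$ has exact order $g_*$. Rejecting when either $\phi_{\rm HC}$ or $\phi_U$ rejects attains both boundaries, with size at most $\epsilon+o(1)$.

## 3 Single change-point estimation

Given consecutive sets of rows $D_1,\dots,D_R$ of equal size and a set $\widehat{\mathcal S}$ of coordinates, put
$$\Xi_q=\sum_{j\in\widehat{\mathcal S}}\{U_j(D_q,D_R)-U_j(D_1,D_q)\},\qquad\widehat\tau=\frac nR\big(1+\#\{1<q<R:\Xi_q>0\}\big).$$

The dense estimator uses all coordinates, a fixed $R$, and sets of $\lfloor n/R\rfloor$ rows.

The sparse estimator takes $R=\lceil N^{1/8}\rceil$ and reserves every $R$th row. Each $D_q$ consists of $\lfloor n/R^2\rfloor$ consecutive reserved rows. The statistic (5) is computed from the other rows, and $\widehat{\mathcal S}=\{j:T_j\ge\widehat y\}$ for a maximizing level $\widehat y$.

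To state the lower bounds, define for $\tau\ne\tau'$
$$\mathfrak L(\tau,\tau';g)=\inf_{\tilde\tau}\ \max_{u\in\{\tau,\tau'\}}\ \sup_{\mathcal P_1(u,s,g)}\mathbb P\big(|\tilde\tau-u|\ge|\tau-\tau'|/2\big).$$

**Theorem 3.1 (Localization at the detection boundary).**

(i) Assume the conditions of Theorem 2.2. If $r>\rho(\beta,\gamma,t_0)$, the sparse estimator satisfies
$$\sup_{\mathcal P_1(\tau,s,rN)}\mathbb P\big(|\widehat\tau-\tau|>2nN^{-1/8}\big)\to0.$$
If $0<r<\rho(\beta,\gamma,t_0)$, then $\liminf\mathfrak L(\tau,\tau';rN)\ge1/2$ whenever $\tau'/n\to t_1\ne t_0$ with $t_1$ sufficiently close to $t_0$.

(ii) Assume the conditions of Theorem 2.4 and $s\ge\sqrt p\,N^{3/4}$. For every $\epsilon>0$ there are $R,C,c$ such that, for large $n$, the dense estimator satisfies
$$\sup_{\mathcal P_1(\tau,s,Cg_*)}\mathbb P(|\widehat\tau-\tau|>\epsilon n)\le\epsilon,$$
whereas $\mathfrak L(\tau,\tau';cg_*)\ge1/2-\epsilon$ for all $\tau\ne\tau'$ in the trimmed range.

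## 4 Conclusion

For arbitrary continuous margins, detection and localization of a marginal change have a common threshold. In the sparse regime its constant is determined by an Ornstein–Uhlenbeck spectrum and a Hardy inequality for Rényi information. In the dense regime it is determined by changes that become visible only when three observations fall in an extreme tail.

Some questions are not settled here. We obtain only the order of the dense threshold, and we do not describe the whole transition window $s=p^{1/2+o(1)}$. The localization rate above the boundary has not been optimized. The exponents in Section 2.3 were chosen to simplify the proofs, so that procedure establishes attainability and is not tuned for moderate samples. No numerical study is reported. Multiple changes and serial dependence remain to be treated.

## References

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60, 2217–2232.

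Carlstein, E. (1988). Nonparametric change-point estimation. *Ann. Statist.* 16, 188–197.

Chakraborty, S. and Zhang, X. (2021). High-dimensional change-point detection using generalized homogeneity metrics. arXiv:2105.08976.

Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* 43, 1865–1895.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. arXiv:1508.05538.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* 19, 1471–1495.

Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* 47, 2051–2079.

Gayraud, G. and Ingster, Y. (2012). Detection of sparse additive functions. *Electron. J. Stat.* 6, 1409–1448.

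Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hu, S., Huang, J., Chen, H. and Chan, H. P. (2021). Likelihood scores for sparse signal and change-point detection. arXiv:2105.07137.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

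Madrid Padilla, O. H., Yu, Y., Wang, D. and Rinaldo, A. (2021). Optimal nonparametric change point analysis. *Electron. J. Stat.* 15, 1154–1201.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 50–59.

Pettitt, A. N. (1979). A non-parametric approach to the change-point problem. *Appl. Statist.* 28, 126–135.

Ray Choudhury, J. and Xie, Y. (2026). High-dimensional robust change-point detection via angular kernel statistics. arXiv:2605.25855.

Sibson, R. (1969). Information radius. *Z. Wahrsch. Verw. Gebiete* 14, 149–160.

Stoepker, I. V., Castro, R. M. and Arias-Castro, E. (2023). Sparse anomaly detection across referentials: a rank-based higher criticism approach. arXiv:2312.04924.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

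Xiang, D. and Gao, C. (2024). Sharp phase transitions in high-dimensional changepoint detection. arXiv:2403.11704.

Zhang, J. (2006). Powerful two-sample tests based on the likelihood ratio. *Technometrics* 48, 95–103.

Zhao, P. and Feng, L. (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.

## Appendix A. Label profiles and auxiliary bounds

Throughout the appendices, $t$ stays in a compact subset of $(0,1)$.

### A.1 The profile of a change

Fix $M>0$ and replace each observation $X$ by its *position* $MH(X)\in[0,M]$. Under $F$ and $G$, the position has densities $f/(tM)$ and $(1-f)/\{(1-t)M\}$ for some $f:[0,M]\to[0,1]$, which we call the *profile*. If the two sample sizes are independent Poisson variables with means $tM$ and $(1-t)M$, the positions form a unit-rate Poisson process. A point at $x$ then has label 1 with probability $f(x)$.

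Put $A(x)=\int_0^x(f-t)$. This function is 1-Lipschitz and vanishes at $0$ and $M$. The numerator of $\mathcal D_t$ is the mutual information of a $2\times2$ table. Computing it by conditioning on the other variable of the table gives
$$J:=M\mathcal D_t(F,G)=\int_0^M\Big\{\frac M{M-x}h_t\Big(t+\frac Ax\Big)+\frac Mxh_t\Big(t-\frac A{M-x}\Big)\Big\}dx. \tag{7}$$
Let $J_E$ denote the part of this integral over a set $E$, and put $\|A\|_E^2=(2v)^{-1}\int_EA^2/w^2$. The quadratic bounds and the Taylor expansion of $h_t$ give
$$J_E\asymp\|A\|_E^2,\qquad J_E=\{1+o(1)\}\|A\|_E^2\quad\text{if }\sup_E|A|/w\to0. \tag{8}$$
Since $|A(x)|\le x$, we also have, for $m\le M/2$,
$$J_{[0,m]}=\int_0^mh_t(\mathcal Hf)+O(m^2/M). \tag{9}$$
The same formula holds at the upper end, with $f(M-\cdot)$ in place of $f$.

### A.2 The variational constants

For $r\ge0$, define
$$\mathcal E_t(\sigma,r)=\max_{0\le z\le b_\sigma(t)}\{zr-\Lambda_\sigma(z)\}.$$

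**Lemma A.1.**

(i) Let $\omega$ be the least of $t/t'$, $(1-t)/(1-t')$ and their reciprocals. Then $\mathcal D_{t'}\ge\omega^4\mathcal D_t$.

(ii) For every $\epsilon>0$ there is $C_\epsilon$ such that $h_t(x')\ge(1-\epsilon)h_t(x)-C_\epsilon(x-x')^2$ for all $x,x'\in[0,1]$.

(iii) The function $b_\sigma(t)$ is continuous on $[0,1/2]\times(0,1)$, and $0<b_\sigma(t)\le\alpha/4$.

(iv) For $r>0$, the maximizer in $\mathcal E_t(\sigma,r)$ is unique, depends continuously on $(t,\sigma,r)$, and lies in $(0,\alpha/4)$. The inner infimum in (2) is the unique solution $r$ of $\mathcal E_t(\sigma,r)=a(\sigma)$.

(v) Formula (6) holds.

*Proof.* (i) The numerator of $\mathcal D_t$ is concave in $t$ and vanishes at $0$ and $1$. Its value at $t'$ is therefore at least $\omega$ times its value at $t$. The pooled law $H'$ at $t'$ satisfies $dH'\ge\omega\,dH$ and $H'(1-H')\le\omega^{-2}H(1-H)$.

(ii) The function $h_t(x)/(x-t)^2$ is positive and uniformly continuous. Hence there is $\delta>0$ such that $|x-x'|\le\delta|x-t|$ implies $h_t(x')\ge(1-\epsilon)h_t(x)$. In the remaining case, $h_t(x)\le(x-x')^2/(v\delta^2)$.

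(iii) Let $D_\alpha$ be the Rényi divergence of order $\alpha$ of Bernoulli$(x)$ from Bernoulli$(t)$. Then
$$h_{t,\sigma}(x)=\frac{e^{\sigma D_\alpha}-1}{\sigma}\ge D_\alpha\ge h_t(x).$$
This function is jointly continuous, smooth for $0<x<1$, and zero only at $x=t$, where its second derivative is $\alpha/v$. Thus $h_{t,\sigma}(x)/(x-t)^2$ extends to a positive, jointly continuous function.

Hardy's inequality $\int(\mathcal Hu)^2\le4\int u^2$ gives $b_\sigma>0$. Its sharpness, applied to small perturbations of $t$, gives $b_\sigma\le\alpha/4$.

For continuity, note that the map $f\mapsto t'+\omega(f-t)$ preserves admissibility and commutes with $\mathcal H$. As $(\sigma',t')\to(\sigma,t)$, it changes both integrands in (1) by factors that tend uniformly to one. Exchanging the two parameter pairs gives the reverse comparison.

(iv) We have
$$\Lambda_\sigma'(z)=(1-\sigma)\big[\lambda'\{(1-\sigma)z\}-\lambda'(-\sigma z)\big]. \tag{10}$$
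This increases strictly from $0$ to $\infty$ on $[0,\alpha/4)$. Together with (iii), it proves the first assertion. The second follows because $\mathcal E_t(\sigma,\cdot)$ increases continuously and strictly from $0$ to $\infty$.

(v) We have $\lambda(z)-z=\lambda(z)^2$, and $\lambda(z)/z=1/\{1-\lambda(z)\}$ is positive and increasing. Therefore, for $0<z\le1/4$,
$$\Lambda_\sigma(z)=\lambda\{(1-\sigma)z\}^2+\frac{1-\sigma}\sigma\lambda(-\sigma z)^2\le(1-\sigma)\Lambda_0(z).$$
Also $b_\sigma\ge b_0$. Hence $\sigma=0$ maximizes (2) when $\beta=1$. ∎

### A.3 The middle ranks

In this subsection $M\sim n$ and $m\in[N^{24},N^{25}]$. Put
$$\lambda_{\mathbf K}(z)=-\frac1{2N}\log\det(\mathbf I-z\mathbf K).$$

**Lemma A.2.** We have $0\prec\mathbf K\preceq4\mathbf I$ and $\operatorname{tr}\mathbf K=O(N)$. Moreover, $\lambda_{\mathbf K}\to\lambda$ and $\lambda_{\mathbf K}'\to\lambda'$, uniformly in $m$ and locally uniformly on $(-\infty,1/4)$.

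*Proof.* Positive definiteness holds because $A_\vartheta=0$ forces $\psi_\vartheta$ to be constant, and $\psi_\vartheta$ vanishes on $[0,m]$.

Write $y=\log\{x/(M-x)\}$, so that $dy=dx/w(x)$. The unit vectors $k_y=(\mathbf 1_{[0,x]}-x/M)/\sqrt{w(x)}$ in $L^2[0,M]$ satisfy $\langle k_y,k_{y'}\rangle=e^{-|y-y'|/2}$. Define $(\mathcal Zu)(y)=\langle k_y,u\rangle$. Then $\mathcal Z\mathcal Z^*$ is convolution with $e^{-|y|/2}$, which has norm 4. If $P$ is the projection onto the span of the $\mathbf 1_{I_i}$, then $\mathbf K$ represents $P\mathcal Z^*\mathcal ZP$. Hence $\mathbf K\preceq4\mathbf I$.

Let $\mathcal V$ be the image of $[m,M-m]$ in the $y$ scale. Its length is $2N+O(\log N)$. For $y\notin\mathcal V$ we have $\|Pk_y\|^2\le e^{-|y|}$. For $x\in I_i$ we have $\|k_y-Pk_y\|^2\le(|I_i|+2m)/w(x)$. Integrating in $y$ and using (3) gives
$$\|\mathcal ZP-\mathbf 1_{\mathcal V}\mathcal Z\|_{\rm HS}=O(1),\qquad\|\mathbf 1_{\mathcal V}\mathcal Z\|_{\rm HS}^2=|\mathcal V|.$$
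The Hilbert–Schmidt distance bounds the $\ell^2$ distance between ordered singular values (Mirsky, 1960). Let $\mathcal C$ be the operator with kernel $e^{-|y-y'|/2}$ on $\mathcal V$. By Cauchy–Schwarz, the eigenvalues of $\mathbf K$ are within $O(\sqrt N)$ of those of $\mathcal C$ in $\ell^1$.

For the stationary Gaussian process $O$ with this covariance, the classical quadratic transform gives, for $z<1/4$,
$$\det(I-z\mathcal C)^{-1/2}=\mathbb E\exp\Big(\frac z2\int_{\mathcal V}O_y^2\,dy\Big)=\exp\{|\mathcal V|\lambda(z)/2+O(1)\};$$
see Zhao and Feng (2026, Appendix C.3). Since $u\mapsto\log(1-zu)$ is Lipschitz on $[0,4]$, we obtain $\lambda_{\mathbf K}(z)\to\lambda(z)$. Convexity gives locally uniform convergence of the functions and of their derivatives. ∎

The matrix in (4) satisfies
$$\mathbf I-\sigma\mathbf W=(\mathbf I+\sigma z\mathbf K)^{-1},\qquad\mathbf I-\mathbf W=\{\mathbf I-(1-\sigma)z\mathbf K\}(\mathbf I+\sigma z\mathbf K)^{-1}. \tag{11}$$
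Lemma A.2, including the convergence of derivatives, gives
$$\frac\sigma2\log\det\{\mathbf I-(1-\sigma)z\mathbf K\}+\frac{1-\sigma}2\log\det(\mathbf I+\sigma z\mathbf K)=-\sigma N\{\Lambda_\sigma(z)+o(1)\}. \tag{12}$$
This is uniform for $0<\sigma\le1/2$ and $(1-\sigma)z$ in a compact subset of $[0,1/4)$.

For any $0\prec\mathbf W\prec\mathbf I$, let $\Pi_{\mathbf W}$ be the centered normal law with covariance $\mathbf W(\mathbf I-\mathbf W)^{-1}$. Completing the square gives
$$\int e^{\langle\vartheta,y\rangle-\|\vartheta\|^2/2}\,\Pi_{\mathbf W}(d\vartheta)=e^{Q_{\mathbf W}(y)}. \tag{13}$$
After normalization, the integrand is the normal law with mean $\mathbf Wy$ and covariance $\mathbf W$.

Now consider a labelled Poisson process on the middle interval. Let $P_i^1$ and $P_i^0$ count the two labels in $I_i$, and put
$$Y_i^*=\frac{(1-t)P_i^1-tP_i^0}{\sqrt{v|I_i|}},\qquad\theta_i=\mathbb EY_i^*=\frac{A(x_i)-A(x_{i-1})}{\sqrt{v|I_i|}}.$$

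**Lemma A.3.** Suppose $\max_i|\theta_i|\le CN^{3/5}$. There is a standard normal vector $\xi\in\mathbb R^d$, independent of the points outside $(m,M-m]$, such that with probability at least $1-e^{-cN^2}$,
$$|Y_i^*-\theta_i-\xi_i|\le CN^{-9},\qquad|P_i^b-\mathbb EP_i^b|\le CN\sqrt{|I_i|}\qquad\text{for all }i,b.$$

*Proof.* By Komlós, Major and Tusnády (1975), a Poisson variable $P$ of mean $u\ge2$ can be coupled with a standard normal $\zeta$ so that
$$\mathbb P\big(|P-u-\sqrt u\,\zeta|>C\log u+x\big)\le Ce^{-cx}.$$
Apply this independently to the $2d$ counts, with $x=N^2$, and restrict all the normal variables to $[-N,N]$. The Gaussian part of $Y_i^*$ has variance $1+O(|\theta_i|/\sqrt{|I_i|})$. Let $\xi_i$ be its standardization. The total error is $O(N^2/\sqrt{|I_i|})$, which is $O(N^{-9})$ by (3). ∎

## Appendix B. Attainment of the sparse boundary

The separation of the extreme ranks from a Gaussian middle follows the null analysis of Zhao and Feng (2026). Here it is needed uniformly over alternatives.

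### B.1 The null tail

**Lemma B.1.** Uniformly for $y\in\mathcal Y$, $\pi(y)\le e^{-y+o(N)}$.

*Proof.* Fix $t$ and condition on $L\le n$. The labels are then independent Bernoulli$(t)$ variables. Hoeffding's inequality gives $\mathbb P_0(\mathcal R)\le2n^2e^{-2N^{6/5}}$.

For a rank interval $I$, each possible label count contributes at most one to $\mathbb E_0e^{|I|h_t(\bar B_I)}$. This expectation is therefore at most $|I|+1$. Summing over partitions gives
$$\mathbb E_0e^{\Gamma_\pm(\ell_\pm)}\le(2m+1)^{2N^{2/3}}=e^{o(N)}.$$

Outside $\mathcal R$ we have $\|Y\|\le CN^{2.1}$. For such $Y$, the ball $\|\vartheta\|\le N^3$ carries at least half of the integral (13). On this ball, admissibility and the Bernoulli cumulant expansion give
$$\mathbb E_0e^{\langle\vartheta,Y\rangle}\le\exp\big(\tfrac12\|\vartheta\|^2+C\|\vartheta\|^3N^{-10}\big)\le2e^{\|\vartheta\|^2/2}.$$
Hence $\mathbb E_0[e^{Q_{\mathbf W}(Y)};\|Y\|\le CN^{2.1}]\le4$.

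The three scores use disjoint labels, so they are independent. There are $N^{O(1)}$ choices of $(t,m,\ell_\pm,\sigma,z)$. Markov's inequality and a union bound finish the proof. ∎

### B.2 One changed coordinate

**Proposition B.2.** Under the conditions of Theorem 2.2(i), there is $\epsilon\in(0,\gamma/3)$ such that, for large $n$, every coordinate with $n\Delta_j\ge rN$ satisfies one of the following.

(I) $\mathbb P\{T_j\ge(\gamma+\epsilon)N\}\ge1-o(1)$.

(II) $s\,\mathbb P(T_j\ge y)\ge n^\epsilon\big(1+\sqrt{pe^{-y}}\big)$ for some $y\in\mathcal Y$.

*Proof.* Fix $r'\in(\rho,r)$ and a grid value $t$ within $1/N$ of $\tau/n$. Except with probability $e^{-cn/N}$, we have $L_1\le\tau$ and $L_0\le n-\tau$. We may therefore work with the labelled Poisson process of Appendix A.1. Lemma A.1(i) gives $J\ge\{r-o(1)\}N$.

*Step 1: rough profiles.* Suppose that the increment of $A$ over some interval of length $u$ exceeds $3N^{3/5}\sqrt u$ in absolute value. Since $A$ is 1-Lipschitz, $u\ge9N^{6/5}$. By Chebyshev's inequality, with probability $1-O(N^{-6/5})$ the interval contains at most $2u$ points, and their centered label sum exceeds $2N^{3/5}\sqrt u$ in absolute value. Then $\mathcal R$ occurs, so (I) holds. We may now assume
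$$|A(x')-A(x)|\le3N^{3/5}\sqrt{|x'-x|}\qquad\text{for all }x,x'. \tag{14}$$

*Step 2: discretization retains the gap.* Put $A^\circ(x)=|A(x)|+|A(M-x)|$. By (8),
$$\int_{N^{24}}^{N^{25}}\frac{A^\circ(x)^2}x\,\frac{dx}x\le CJ.$$
As $A$ is Lipschitz, some integer $m$ in this range has $A^\circ(m)^2/m\le CJ/\log N$. Fix this $m$, and let $E=[m,M-m]$.

At the grid points, $|A_\theta-A|\le A^\circ(m)$. Between them, $A_\theta$ is linear. By (3) and (14), $A$ differs from its linear interpolant by at most $CN^{-2/5}\sqrt w$. Hence
$$\|A-A_\theta\|_E^2\le CA^\circ(m)^2/m+CN^{1/5}=o(J).$$
Also $\sup_E|A|/w\to0$ by (14). Therefore (8) gives $\frac12\theta^\top\mathbf K\theta\ge J_E-o(J)$.

Partition $[0,m]$ into $[0,1]$ and geometric cells of ratio $1+N^{-1/2}$, shortening the last cell if necessary. There are $O(\sqrt N\log N)\le N^{2/3}$ cells. Use the reflected partition at the upper end, and let $\bar f$ be the cell average of $f$. By (14),
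$$\int_0^m(\mathcal H\bar f-\mathcal Hf)^2\le1+CN^{7/10}\log m=o(N).$$
Apply Lemma A.1(ii) and (9) at both ends, and add the middle bound. For large $n$ we obtain
$$\tfrac12\theta^\top\mathbf K\theta+\int_0^mh_t(\mathcal H\bar f)+\int_0^mh_t\{\mathcal H\bar f(M-\cdot)\}\ge\{1-o(1)\}J\ge r'N. \tag{15}$$

*Step 3: a lower bound for the statistic.* For $\sigma\in[0,1/2]$, let $z=z(\sigma)$ be the maximizer in $\mathcal E_t(\sigma,r')$, and define $\mathbf W$ by (4). By Lemma A.1(iv), $(1-\sigma)z$ stays in a compact subset of $(0,1/4)$. For $x\notin E$, put
$$\Upsilon_x(1)=\frac{\bar f(x)}t,\qquad\Upsilon_x(0)=\frac{1-\bar f(x)}{1-t},\qquad\nu_x=\nu_{t,\sigma}\{\bar f(x)\}.$$
Summing over the labelled points $(x,B)$ outside $E$, define
$$V_\sigma=Q_{\mathbf W}(\theta+\xi)+\alpha\sum\log\{\Upsilon_x(B)/\nu_x\}.$$
We claim that, with probability at least $1-e^{-cN^2}$,
$$T_j\ge V_\sigma-1. \tag{16}$$

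The inequality is trivial on $\mathcal R$, so assume that $\mathcal R$ fails. Let $\mathcal N(x)$ count the points in $[0,x]$. Choose $\ell_-=\mathcal N(m)$ and $\ell_+=L-\mathcal N(M-m)$. On each cell, $(\Upsilon_x/\nu_x)^\alpha$ is the likelihood ratio of some Bernoulli law to Bernoulli$(t)$. The points of a cell form a rank interval, and $|I|h_t(\bar B_I)$ is the largest log-likelihood ratio on that interval. Hence the second term of $V_\sigma$ is at most $\Gamma_-(\ell_-)+\Gamma_+(\ell_+)$.

Given $L$, the count $\mathcal N(x_i)$ is binomial. Bernstein's inequality gives, with probability at least $1-e^{-cN^2}$,
$$|L-M|\le N\sqrt M,\qquad|\mathcal N(x_i)-Lx_i/M|\le N\sqrt{w(x_i)}\quad\text{for all }i.$$
On this event $1\le\ell_\pm\le2m$ and $\ell_i-\ell_{i-1}=|I_i|\{1+O(N^{-9})\}$, so the choice is admissible. Since $\mathcal R$ fails,
$$|S_{\ell_i}-S_{\mathcal N(x_i)}|\le CN^{1.1}w(x_i)^{1/4}.$$
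By (3), it follows that $|Y_i-Y_i^*|\le CN^{2.1}m^{-1/4}\le CN^{-3.9}$. Lemma A.3 now gives $\|Y-\theta-\xi\|\le CN^{-2.4}$, while $\|Y\|\le CN^{2.1}$. Thus $Q_{\mathbf W}(Y)=Q_{\mathbf W}(\theta+\xi)+o(1)$. Rounding $(\sigma,z)$ to its grid costs at most $CN^{-5}(\|Y\|^2+d)=o(1)$. This proves (16).

*Step 4: cumulants.* The two terms of $V_\sigma$ are independent. Write $\mathbb E_t$ for expectation over a Bernoulli$(t)$ label. The function $\chi_\sigma(u)=\log\mathbb Ee^{uV_\sigma}$ is given by
$$\begin{aligned}\chi_\sigma(u)={}&\frac u2\log\det(\mathbf I-\mathbf W)-\frac12\log\det(\mathbf I-u\mathbf W)+\frac u2\theta^\top\mathbf W(\mathbf I-u\mathbf W)^{-1}\theta\\&+\int_{E^c}\big\{\mathbb E_t[\Upsilon_x(\Upsilon_x/\nu_x)^{\alpha u}]-1\big\}\,dx .\end{aligned}$$
At $u=\sigma$, the last integrand equals $\nu_x-1$, because $\alpha\sigma=\alpha-1$. Also $\mathbf W(\mathbf I-\sigma\mathbf W)^{-1}=z\mathbf K$. Equations (11) and (12) therefore give
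$$\chi_\sigma(\sigma)=\sigma\{\Sigma-N\Lambda_\sigma(z)+o(N)\},\qquad\Sigma=\frac z2\theta^\top\mathbf K\theta+\int_{E^c}h_{t,\sigma}(\bar f).$$
Apply (1) to each end profile, extended by the value $t$. Since $z\le b_\sigma(t)$, inequality (15) gives $\Sigma\ge zr'N$. Uniformly in $\sigma$, therefore,
$$\chi_\sigma(\sigma)\ge\sigma N\{\mathcal E_t(\sigma,r')-o(1)\}. \tag{17}$$

The tilted mean $\mu(\sigma)=\chi_\sigma'(\sigma)$ is continuous on $[0,1/2]$. Convexity gives $\mu(\sigma)\ge\chi_\sigma(\sigma)/\sigma$. Consequently,
$$\mu(\sigma)\ge\Sigma-CN,\qquad\mu(\sigma)\ge N\{\mathcal E_t(\sigma,r')-o(1)\}\ge cN, \tag{18}$$
and these bounds extend to $\sigma=0$ by continuity. The tilted variance is
$$\chi_\sigma''(\sigma)=\tfrac12\operatorname{tr}\{\mathbf W^2(\mathbf I-\sigma\mathbf W)^{-2}\}+\theta^\top\mathbf W^2(\mathbf I-\sigma\mathbf W)^{-3}\theta+\alpha^2\int_{E^c}\nu_x^{1-\alpha}\,\mathbb E_t\Big[\Upsilon_x^\alpha\log^2\frac{\Upsilon_x}{\nu_x}\Big]dx.$$
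The last integrand is bounded and vanishes quadratically at $\bar f=t$, so it is at most $Ch_{t,\sigma}(\bar f)$. Moreover, $\mathbf W\prec\mathbf I$ and $\mathbf W\preceq z\mathbf K$. Hence
$$\chi_\sigma''(\sigma)\le C(N+\Sigma)\le C\mu(\sigma). \tag{19}$$

*Step 5: choice of the tilt.* Since $r'>\rho$, Lemma A.1(iv) and compactness provide $\epsilon\in(0,\gamma/3)$ with the following property for all $t$ near $t_0$. If $\beta=1$, then $\mathcal E_t(0,r')\ge\gamma+3\epsilon$. If $\beta<1$, then
$$\sigma\mathcal E_t(\sigma,r')\ge\gamma(\sigma-1+\beta)+3\epsilon\qquad\text{for }0\le\sigma\le1/2. \tag{20}$$

If $\mu(0)\ge(\gamma+2\epsilon)N$, then (16), (19) and Chebyshev's inequality give (I). By (18), this is always the case when $\beta=1$.

Otherwise, let $\sigma$ be the first point at which $\mu(\sigma)=(\gamma+2\epsilon)N$, or let $\sigma=1/2$ if there is no such point. Tilt the law by $e^{\sigma V_\sigma}$. By (19), the event $|V_\sigma-\mu(\sigma)|\le C\sqrt N$ has tilted probability at least $1/2$. Undoing the tilt gives
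$$\mathbb P\{V_\sigma\ge\mu(\sigma)-C\sqrt N\}\ge\tfrac12\exp\{\chi_\sigma(\sigma)-\sigma\mu(\sigma)-C\sqrt N\}.$$
Take $y=\lfloor\mu(\sigma)-C\sqrt N-1\rfloor$, which lies in $\mathcal Y$. The exceptional probability in (16) is negligible, so (17) and (20) give
$$\log\{s\,\mathbb P(T_j\ge y)\}\ge\sigma\{\gamma N-\mu(\sigma)\}+3\epsilon N-o(N).$$
The right side is always at least $2\epsilon N-o(N)$. If $\sigma<1/2$, then $pe^{-y}\le1$. If $\sigma=1/2$, the right side equals $\frac12\log(pe^{-y})+3\epsilon N-o(N)$. In either case (II) follows. ∎

### B.3 Aggregation over coordinates

*Proof of Theorem 2.2(i).* Put $\mathfrak h=e^{\sqrt N}$. Let $Z_0(y)$ and $Z_1(y)$ count the unchanged and changed coordinates with $T_j\ge y$. By Assumption 2.1, the event
$$\mathcal A=\Big\{|Z_0(y)-\mathbb EZ_0(y)|\le\tfrac12\mathfrak h\sqrt{p\pi(y)}\ \text{ for all }y\in\mathcal Y\Big\}$$
has probability at least $1-4\kappa|\mathcal Y|/\mathfrak h^2$, which tends to one. Under the null, the test accepts on $\mathcal A$.

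Suppose now that $s_1\ge s$ coordinates change. If one of them satisfies (I), take $y=\lfloor(\gamma+\epsilon)N\rfloor$. Lemma B.1 gives $p\pi(y)\le n^{-\epsilon/2}$, so a single exceedance forces rejection.

Otherwise, at least $s_1/|\mathcal Y|$ coordinates satisfy (II) at a common level $y$. By Lemma B.1,
$$\mathbb EZ_1(y)\ge\frac{s_1}s\,n^{\epsilon/2}\big\{1+\sqrt{p\pi(y)}\big\}.$$
Since $\operatorname{Var}Z_1(y)\le\kappa\,\mathbb EZ_1(y)$, this count exceeds half its mean with probability tending to one. Also $s\le\sqrt p$, so $s_1\pi(y)\le(s_1/s)\sqrt{p\pi(y)}$. On $\mathcal A$, the numerator in (5) is at least
$$Z_1(y)-s_1\pi(y)-\tfrac12\mathfrak h\sqrt{p\pi(y)}.$$
With probability tending to one, this exceeds $\mathfrak h\sqrt{p\pi(y)}$. ∎

## Appendix C. The sparse lower bound

*Proof of Theorem 2.2(ii).* Write $t=t_0$ and fix $r'\in(r,\rho)$. By Lemma A.1(iv), there are $\sigma\in(0,1/2]$ and $\epsilon\in(0,r'-r)$ such that
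$$\mathcal E_t(\sigma,r')+3\epsilon<a(\sigma). \tag{21}$$
Let $z$ be the maximizer in $\mathcal E_t(\sigma,r')$. Put $r_1=\Lambda_\sigma'(z)$ and $r_2=r'-r_1\ge0$.

If $r_2>0$, then $z=b_\sigma(t)$. Both integrals in (1) scale linearly under dilation, so there is a profile $f_0$, equal to $t$ outside a bounded set, with
$$\int_0^\infty h_t(\mathcal Hf_0)=r_2,\qquad\int_0^\infty h_{t,\sigma}(f_0)\le zr_2+\epsilon .$$
If $r_2=0$, take $f_0\equiv t$.

*Step 1: a prior for one column.* Choose $M\sim n$ with $tM\ge\tau+n^{3/4}$ and $(1-t)M\ge n-\tau+n^{3/4}$. Put $m=\lceil N^{24}\rceil$. Let $\Pi_0$ be the centered normal law with covariance
$$\mathbf C_0=(1-\sigma)z\mathbf K(\mathbf I+\sigma z\mathbf K)^{-1}\{\mathbf I-(1-\sigma)z\mathbf K\}^{-1}.$$
Partial fractions, Lemma A.2 and (10) give
$$\tfrac12\operatorname{tr}(\mathbf K\mathbf C_0)=N(1-\sigma)\big[\lambda_{\mathbf K}'\{(1-\sigma)z\}-\lambda_{\mathbf K}'(-\sigma z)\big]=r_1N+o(N).$$
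Both $\operatorname{tr}\{(\mathbf K\mathbf C_0)^2\}$ and $\operatorname{tr}\mathbf C_0$ are $O(N)$. Hence, for a large fixed $C$, the set
$$\Theta=\big\{\vartheta:\ |\tfrac12\vartheta^\top\mathbf K\vartheta-r_1N|\le\epsilon N,\ \|\vartheta\|^2\le CN\big\}$$
has $\Pi_0$-probability at least $1/2$. Let $\Pi$ be $\Pi_0$ conditioned on $\Theta$.

For $\vartheta\in\Theta$, put $f_\vartheta(x)=f_0(x/N)+\psi_\vartheta(x)$. For large $n$, this takes values in $[0,1]$. Under $\mathbb Q_\vartheta$, observe independent Poisson processes on $[0,M]$ with intensities $f_\vartheta$ and $1-f_\vartheta$. Under $\mathbb P$, use the intensities $t\nu$ and $(1-t)\nu$, where $\nu(x)=\nu_{t,\sigma}\{f_0(x/N)\}$.

Select $\tau$ and $n-\tau$ points from the two processes, in random order. The total intensities are $tM+O(\sqrt{nN})$ and $(1-t)M+O(\sqrt{nN})$, so this is possible except with probability $e^{-c\sqrt n}$. The selected points are independent samples from the normalized intensities. Under $\mathbb P$ they form a null column. Under $\mathbb Q_\vartheta$ they form a column that changes from some $F_\vartheta$ to some $G_\vartheta$. It therefore suffices to prove indistinguishability in the Poisson experiment.

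*Step 2: separation.* Put $t'=M^{-1}\int f_\vartheta=t+o(1)$. The pair $(F_\vartheta,G_\vartheta)$ has profile $f_\vartheta$ at the fraction $t'$. For every fixed $S$, formula (9) shows that $[0,SN]$ contributes $N\int_0^Sh_t(\mathcal Hf_0)+o(N)$ to (7).

On $E=[m,M-m]$, the function $A$ equals $A_\vartheta+O(N)$, and $|A_\vartheta|\le\|\vartheta\|\sqrt{vw}$. The $O(N)$ term has squared norm $O(N^2/m)$ on $E$, and $\|A_\vartheta\|_{E^c}^2=O(Nm/M)$. By (8), $E$ contributes $\frac12\vartheta^\top\mathbf K\vartheta+o(N)$.

Taking $S$ large and using Lemma A.1(i), we obtain $n\mathcal D_{\tau/n}(F_\vartheta,G_\vartheta)\ge rN$ for all $\vartheta\in\Theta$ and all large $n$.

*Step 3: the likelihood ratio.* The mixture likelihood ratio factors as $\mathsf L=\mathsf L_0\mathsf L_1$. The factor $\mathsf L_0$ comes from the extreme region, and $\mathsf L_1=\int\mathsf L_\vartheta\,d\Pi$ comes from the middle. They are independent under $\mathbb P$.

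For Poisson processes with intensities $u_1$ and $u_0$, the logarithm of the $\alpha$th moment of the likelihood ratio is
$$\int\{u_1^\alpha u_0^{1-\alpha}-\alpha u_1+(\alpha-1)u_0\}.$$
For $\mathsf L_0$, the sum of this expression over the two labels is $\alpha\int(\nu-1)$. Thus
$$\log\|\mathsf L_0\|_\alpha=\sigma N\int_0^\infty h_{t,\sigma}(f_0)\le\sigma N(zr_2+\epsilon). \tag{22}$$

Writing $\psi_i$ for the value of $\psi_\vartheta$ on $I_i$, we have
$$\mathsf L_\vartheta=\prod_i\Big(1+\frac{\psi_i}t\Big)^{P_i^1}\Big(1-\frac{\psi_i}{1-t}\Big)^{P_i^0}.$$
Apply Lemma A.3 with $\theta=0$. On its event, Taylor expansion gives, uniformly on $\Theta$,
$$\log\mathsf L_\vartheta=\langle\vartheta,Y^*\rangle-\tfrac12\|\vartheta\|^2\{1+O(N^{-10})\}+O(\|\vartheta\|^3N^{-11})=\langle\vartheta,\xi\rangle-\tfrac12\|\vartheta\|^2+o(1).$$
The Poisson moment formula also gives $\|\mathsf L_\vartheta\|_4\le e^{CN}$. By Hölder's inequality, the complementary event contributes at most $e^{CN-cN^2}$ to $\|\mathsf L_1\|_\alpha$.

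Take $\mathbf W$ from (4), and put $\mathbf W_1=(1-\sigma)\mathbf W$. Let $\mathbf C_1$ be the covariance of $\Pi_{\mathbf W_1}$. Diagonalizing $\mathbf K$ verifies the two identities
$$\mathbf C_1^{-1}=\mathbf C_0^{-1}+\sigma z\mathbf K,\qquad(\mathbf I-\mathbf W_1)(\mathbf I+\sigma z\mathbf K\mathbf C_0)^{-1}=\mathbf I-(1-\sigma)z\mathbf K .$$
The first identity gives
$$\frac{d\Pi_0}{d\Pi_{\mathbf W_1}}(\vartheta)=\det(\mathbf I+\sigma z\mathbf K\mathbf C_0)^{-1/2}\exp\Big(\frac{\sigma z}2\vartheta^\top\mathbf K\vartheta\Big).$$
On $\Theta$, the exponential is at most $e^{\sigma z(r_1+\epsilon)N}$. Hence (13) gives
$$\|\mathsf L_1\|_\alpha\le3e^{\sigma z(r_1+\epsilon)N}\det(\mathbf I+\sigma z\mathbf K\mathbf C_0)^{-1/2}\,\big\|e^{Q_{\mathbf W_1}(\xi)}\big\|_\alpha+o(1).$$
The last norm equals $\det(\mathbf I-\mathbf W_1)^{1/2}\det(\mathbf I-\mathbf W)^{-(1-\sigma)/2}$. By the second identity and (11), the logarithm of the product of all three determinant factors is the left side of (12). Combining this with (22) gives
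$$\log\|\mathsf L\|_\alpha\le\sigma N\{\mathcal E_t(\sigma,r')+2\epsilon+o(1)\}.$$
In view of (21), it follows that
$$s\,p^{-\sigma}\|\mathsf L\|_\alpha\to0. \tag{23}$$

*Step 4: many columns.* Form $s$ disjoint groups of $q=\lfloor p/s\rfloor$ independent columns. In each group, change one uniformly chosen column, using an independent draw from $\Pi$. The likelihood ratio $\bar{\mathsf L}$ of a group is the average of $q$ independent copies of $\mathsf L$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Z_i|^\alpha\le2\sum\mathbb E|Z_i|^\alpha$ for independent centered variables and $1\le\alpha\le2$. Since $(\sqrt x-1)^2\le|x-1|^\alpha$, it gives
$$\mathbb E\big(\sqrt{\bar{\mathsf L}}-1\big)^2\le Cq^{1-\alpha}\|\mathsf L\|_\alpha^\alpha .$$
Squared Hellinger distance is subadditive over products. Its value for the whole array is therefore at most $C(s\,p^{-\sigma}\|\mathsf L\|_\alpha)^\alpha$, which tends to zero by (23).

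Finally, apply the null distribution function to every entry. This preserves the gaps and makes the null margins uniform. We have obtained a mixture over $\mathcal P_1(\tau,s,rN)$ whose total variation distance from the uniform law on $[0,1]^{n\times p}$ tends to zero. ∎

## Appendix D. Dense alternatives and localization

### D.1 Moments of the dense statistic

We always have $|U_j|\le C(L+\sqrt N)$, and every application has $k\ge n/N$. The truncation at $L>k$ therefore changes the mean and variance by $O(e^{-ck})$. This is negligible even after summation over the columns, so we omit the truncation below.

**Lemma D.1.** Suppose that column $j$ has margin $F$ on $D$ and margin $G$ on $D'$. Put $J=k\mathcal D_{1/2}(F,G)$ and $\mu=\mathbb EU_j(D,D')$. Then $\mu=0$ if $F=G$, and in general
$$\mu\ge c\min(J,\sqrt NJ^3),\qquad\operatorname{Var}U_j(D,D')\le C(N+\mu).$$

*Proof.* Use Appendix A.1 with $t=1/2$ and $M=k$. The sign at position $x$ has mean $2A'(x)$.

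*The mean.* For a bounded weight function $u$, put $\bar u(y)=\mathbb Eu\{2+\mathrm{Poisson}(y)\}$. Mecke's formula (Last and Penrose, 2018, Chapter 4) and integration by parts give
$$\mathbb E\sum_{\ell<\ell'}\varepsilon_\ell\varepsilon_{\ell'}u(\ell')=4\int_0^kAA'\,\bar u=-2\int_0^kA^2\,\bar u'.$$
For $U^{(1)}$ we have $\bar u(y)=\int_0^1e^{-yx}dx$, and for $U^{(2)}$ we have $\bar u(y)=e^{-y}$. Hence
$$\mathbb EU^{(1)}\ge c\int_1^k\frac{A^2}{y^2}\,dy,\qquad\mathbb EU^{(2)}\ge c\int_0^1A^2\,dy.$$
Put $J_0=\int_0^1A^2/y^2$. Since $|A(y)|\le y/2$, we have $J_0\le1/4$, and splitting the integral at $y=J_0$ gives
$$J_0\le\frac{J_0}4+\frac1{J_0^2}\int_0^1A^2 .$$
Thus $\mathbb EU^{(2)}\ge cJ_0^3$. By (8), one of $J_0$, $\int_1^kA^2/y^2$ and their two reflections is at least $cJ$. This proves the bound on $\mu$.

*The variance.* Put $\bar\varepsilon_\ell=\ell^{-1}\sum_{i\le\ell}\varepsilon_i$ and $\bar\varepsilon_0=0$. Let $\delta_i$ be the decrease in $U^{(1)}$ when the point of rank $i$ is deleted. The Poisson Poincaré inequality (Last and Penrose, 2018, Chapter 18), combined with Mecke's formula, gives $\operatorname{Var}U^{(1)}\le\mathbb E\sum_i\delta_i^2$. For $i\ge2$,
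$$\delta_i=\varepsilon_i\bar\varepsilon_{i-1}+\sum_{\ell>i}\varepsilon_\ell\frac{\varepsilon_i-\bar\varepsilon_{\ell-1}}{\ell-2}.$$
For $i=1$, the first term is replaced by $\varepsilon_1\varepsilon_2$ and the sum starts at $\ell=3$. Summation by parts gives
$$|\delta_i|\le C\Big(|\bar\varepsilon_{i-1}|+|\bar\varepsilon_i|+|\bar\varepsilon_L|+\sum_{\ell\ge i}\frac{|\bar\varepsilon_\ell|}\ell\Big).$$
By the dual form of the discrete Hardy inequality, $\sum_i\delta_i^2\le C(\sum_\ell\bar\varepsilon_\ell^2+L\bar\varepsilon_L^2)$. Another summation by parts shows that, for $L\ge2$,
$$2U^{(1)}=\sum_{\ell=2}^{L-1}\frac{\ell\bar\varepsilon_\ell^2-1}{\ell-1}+\frac{L(L\bar\varepsilon_L^2-1)}{L-1}.$$
Therefore $\sum_i\delta_i^2\le C(2U^{(1)}+\log L+C)$, and $\operatorname{Var}U^{(1)}\le C(\mathbb EU^{(1)}+N)$. Finally, $\operatorname{Var}U^{(2)}\le1$, and all four summands of $U_j$ have nonnegative means. ∎

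*Proof of Theorem 2.4(i).* Let $J_j$ and $\mu_j$ be the quantities of Lemma D.1 for column $j$. Lemma A.1(i) gives $J_j\ge cn\Delta_j$.

If the coordinates with $J_j\ge N^{-1/4}$ carry half of $\sum J_j$, then $\sum\mu_j\ge c\sum J_j$. Otherwise Hölder's inequality gives
$$\sum_j\mu_j\ge c\sqrt N\,s^{-2}\Big(\sum_jJ_j\Big)^3.$$
In both cases $\sum\mu_j\ge C'\sqrt{pN}$, where $C'\to\infty$ as $C\to\infty$. Assumption 2.1 gives $\operatorname{Var}\sum U_j=O(pN+\sum\mu_j)$. Choose $C_U$ first and $C$ second, and apply Chebyshev's inequality under each hypothesis. ∎

### D.2 The dense lower bound

The next lemma adapts the Ramsey argument of Diakonikolas, Kane and Nikishkin (2015) to arrays with continuous margins.

**Lemma D.2.** Let $\mathcal Q$ be a finite family of laws for the array. Suppose that under each law the entries are independent, with step densities on $[0,n]$ that have rational breakpoints. For every test $\phi$ and every $\delta>0$, there are strictly increasing, piecewise affine transformations of the columns and a test $\phi'$ based on the within-column ranks such that
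$$|\mathbb E\phi(\text{transformed array})-\mathbb E\phi'|\le2\delta\qquad\text{under every law in }\mathcal Q.$$

*Proof.* For $\mathbf Z\in\mathbb N^{n\times p}$, let $\bar\phi(\mathbf Z)$ be the average of $\phi$ over $\mathbf Z+[0,1)^{n\times p}$. Color each $np$-element subset of $\mathbb N$ by the list of values $\lfloor\bar\phi/\delta\rfloor$ on its $(np)!$ arrangements, indexed by order pattern. There are finitely many colors, so Ramsey's theorem gives an infinite set all of whose $np$-element subsets have the same color.

Divide $[0,n)$ into $q$ equal cells on which all the densities are constant. Assign to column $j$ the $j$th consecutive group $z_{j1}<\dots<z_{jq}$ of elements of the infinite set. Map cell $i$ affinely onto $[z_{ji},z_{ji}+1)$.

Given the cells of all entries, the conditional mean of $\phi$ is a value of $\bar\phi$. If no two entries of a column share a cell, this value is within $\delta$ of a fixed function of the within-column ranks. The probability of a shared cell is below $\delta$ when $q$ is large. ∎

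*Proof of Theorem 2.4(ii).* Let $\psi$ equal $\eta/2$ on $[0,1/4]\cup(3/4,1]$, equal $-\eta/2$ on $(1/4,3/4]$, and vanish elsewhere. Then
$$\int\psi(x)\,dx=\int x\psi(x)\,dx=0.$$
Take $M=n$, $t=\tau/n$, and the profile $f(x)=t+\psi(x/u)$, where $u\le1$ is rational. By (7), $n\Delta\ge\eta^2u/8$. For small $c$ we can thus obtain $n\Delta\ge cg_*$ with $u\le16cg_*/\eta^2$.

Let $x_{(1)}<\dots<x_{(n)}$ be uniform order statistics on $[0,n]$. The likelihood ratio of the ranks in a changed column is
$$\mathsf L=\mathbb E\prod_{\ell=1}^n\{1+\zeta_\ell\,\psi(x_{(\ell)}/u)\},$$
where $\zeta_\ell$ is $1/t$ or $-1/(1-t)$ according to the label of rank $\ell$. Condition on the number $Z$ of points in $[0,u]$. If $Z\le2$, the conditional expectation is exactly one, by the two vanishing moments. Every factor lies in $[1/2,3/2]$, and $\mathbb P(Z=i)\le u^i/i!$. Hence
$$|\mathsf L-1|\le\sum_{i\ge3}\frac{(3u/2)^i}{i!}\le Cu^3 .$$

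Take independent columns and change a uniformly random set $\mathcal S$ of $s$ of them. Let $\mathcal S'$ be an independent copy of $\mathcal S$. The chi-square divergence of the resulting rank mixture from the null satisfies
$$1+\chi^2\le\mathbb E(1+Cu^6)^{|\mathcal S\cap\mathcal S'|}\le\exp(Cs^2u^6/p).$$
The last step uses the fact that a hypergeometric variable is dominated in convex order by the corresponding binomial variable (Hoeffding, 1963). Since $s^2g_*^6=p$, the divergence is arbitrarily small when $c$ is small. Every rank test then has risk close to one.

The transformations in Lemma D.2 preserve continuity, homogeneity and the gaps. The lemma therefore extends the bound to all tests. ∎

### D.3 Localization

*Proof of Theorem 3.1.* For large $R$, the set $D_1$ precedes the change and $D_R$ follows it. Condition on $\widehat{\mathcal S}$, and let $\mu_j$ be as in Lemma D.1. If $D_q$ precedes the change, then $\mathbb E\Xi_q=\sum_{j\in\widehat{\mathcal S}}\mu_j$. If it follows the change, the mean is the negative of this sum. At most one set straddles the change. If all the other $\Xi_q$ have the signs of their means, then $|\widehat\tau-\tau|\le2n/R$.

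*Dense upper bound.* Fix $R>2/\min(\epsilon,\eta)$. The mean and variance bounds in the proof of Theorem 2.4(i) apply to each relevant $\Xi_q$. Chebyshev's inequality and a union bound give the claim when $C$ is large.

*Sparse upper bound.* By Lemma A.1(i), Appendix B applies to the unreserved rows. With probability tending to one, $\mathcal A$ holds and the test rejects. At the level $\widehat y$ we then have
$$Z_1\ge\tfrac12\mathfrak h\sqrt{p\pi}>0,\qquad Z_0\le p\pi+\tfrac12\mathfrak h\sqrt{p\pi}\le\frac{4Z_1^2}{\mathfrak h^2}+Z_1 .$$
It follows that $\min(Z_0,\sqrt{\kappa Z_0})\le2Z_1$.

The reserved rows are independent of $\widehat{\mathcal S}$, and Lemma D.1 gives $\mu_j\ge cN^{3/4}$ for every changed coordinate. By Assumption 2.1 and the triangle inequality, the conditional standard deviation of $\Xi_q$ is at most
$$C\sqrt N\min(Z_0,\sqrt{\kappa Z_0})+C\sum_{j\in\widehat{\mathcal S}:\,\mu_j>0}\sqrt{N+\mu_j}\ \le\ CN^{-1/4}\sum_{j\in\widehat{\mathcal S}}\mu_j .$$
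The probability of any wrong sign is therefore $O(RN^{-1/2})=o(1)$.

*Lower bounds.* An estimator yields a test between $\tau$ and $\tau'$ by choosing the nearer of the two. In the sparse case, Lemma A.1(iv) shows that $r<\rho(\beta,\gamma,t_1)$ for $t_1$ near $t_0$. Appendix C then supplies a mixture at each location, and both are within $o(1)$ of the same uniform law in total variation.

In the dense case, the rank mixtures of Appendix D.2 at the two locations are both close to the uniform rank law. Apply Lemma D.2 to the union of the two finite families. ∎

## Appendix E. Power of the maximum scan

*Proof of Theorem 2.3.* Fix a coordinate with $J=n\Delta_j\ge rN$. Take $M=n$ and $t=\tau/n$, and label all $n$ observations according to the true split. The raw deficit of Zhao and Feng (2026) is
$$T^Z=\sum_{\ell=1}^{n-1}\frac{n\big[\ell\,h_t(t+S_\ell/\ell)+(n-\ell)\,h_t\{t-S_\ell/(n-\ell)\}\big]}{(\ell-1/2)(n-\ell+1/2)}.$$
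Their equations (9)–(13) and Lemma F.1 show that MAX rejects whenever $T^Z\ge\{y_*+o(1)\}N$, for a deterministic $o(1)$ term, where
$$y_*=\min\Big\{\frac{\gamma+\lambda(z)}z:\ 0<z\le\min_{\eta\le t'\le1-\eta}b_0(t')\Big\}=1+\max_{\eta\le t'\le1-\eta}\rho(1,\gamma,t').$$
It suffices to prove that $T^Z\ge(1+r)N-o_{\mathbb P}(N)$ along every sequence of alternatives.

Let $\widehat A(x)$ be the centered label sum over positions at most $x$, and write $\widehat A=A+\zeta$. Then $\mathbb E\zeta=0$ and $|S_\ell-\widehat A(x)|\le|\ell-\mathcal N(x)|$. Hence $\mathbb E\{S_\ell-A(x)\}^2\le Cw(\ell)$ when $|x-\ell|\le1$.

Compare the $\ell$th summand of $T^Z$ with the integrand of (7) on $[\ell,\ell+1]$. Both are bounded, and their weights agree up to a factor $1+O\{1/w(\ell)\}$, apart from a bounded number of end terms. For a range $E$ of ranks and any fixed $\epsilon>0$, Lemma A.1(ii) therefore shows that the part of $T^Z$ from $E$ satisfies
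$$T^Z_E\ge(1-\epsilon)J_E-O_{\mathbb P}\Big(1+\sum_{\ell\in E}\frac1{w(\ell)}\Big). \tag{24}$$
Applied to all ranks, this settles the case $J/N\to\infty$. By passing to subsequences, we may assume $J=O(N)$.

Choose $m\in[N^5,N^6]$ so that $[m,2m]$ and its reflection contribute $O(N/\log N)$ to $J$. By (24), the lowest and highest $m$ ranks contribute at least $J_{[0,m]}+J_{[n-m,n]}-o_{\mathbb P}(N)$.

Now put $E=[2m,n-2m]$. Since $A$ is Lipschitz, (8) gives $|A(x)|^3/w(x)^2\le CJ$. Thus $\sup_E|A|/w\to0$.

Divide $[0,n]$ into cells of length about $N^2$, with the endpoints of $E$ among the cell boundaries. By Bernstein's inequality, with probability tending to one, every cell contains $1+o(1)$ points per unit length and $|\zeta|\le N\sqrt w$ at all cell boundaries in $E$. On this event $\widehat A$ varies by $O(N^2)$ within a cell, and $\sup_E|\widehat A|/w\to0$. A point at $x\in E$ has a rank $\ell\in(m,n-m)$ with $w(\ell)\sim w(x)$. Taylor expansion then shows that the points in $E$ contribute
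$$\big[\{1+o(1)\}\|\widehat A\|_E+O(N^2/\sqrt m)\big]^2$$
to $T^Z$.

It remains to evaluate $\|A+\zeta\|_E^2$. The process $\zeta$ is a sum of independent centered terms. With $y,y'$ denoting the logits of $x/n,x'/n$, direct calculation gives
$$\operatorname{Var}\zeta(x)=vw(x)+O(|A(x)|),\qquad0\le\operatorname{Cov}\{\zeta(x),\zeta(x')\}\le C\sqrt{w(x)w(x')}\,e^{-|y-y'|/2},$$
$$\operatorname{Cov}\{\zeta(x)^2,\zeta(x')^2\}\le2\operatorname{Cov}\{\zeta(x),\zeta(x')\}^2+Cw(x).$$
Integrating these bounds gives $\mathbb E\|\zeta\|_E^2=N+o(N)$ and $\operatorname{Var}\|\zeta\|_E^2=O(N)$. The cross term between $A$ and $\zeta$ has mean zero and variance $O(J)$. By (8), therefore,
$$\|\widehat A\|_E^2=J_E+N+o_{\mathbb P}(N).$$
Adding the extreme ranks gives $T^Z\ge J+N-o_{\mathbb P}(N)$, as required. ∎
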